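# The Price of an Unknown Policy Gap in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Bareinboim (2019) bound the regret of learning a $K$-stage dynamic treatment regime by $O(K^2|\mathcal S||\mathcal X|\log T/\Delta+\Delta^{-3})$. Here $\mathcal S$ and $\mathcal X$ are the sets of state and treatment sequences, and $\Delta$ is the gap between the two best policy values. We study how far this bound can be lowered.

If the learner is told the gap, the factor $K^2|\mathcal S|$ disappears. For $K\ge2$, $\Delta\le1/32$ and $T\ge(2|\mathcal X|/\Delta)^4$, the minimax regret is $\Theta(|\mathcal X|\log T/\Delta)$. If the learner is also given a confounded observational distribution $P$, and $\Delta$ is small enough, the rate is multiplied by an explicit number $\epsilon(P)$. An algorithm that ignores $P$ attains this rate.

If the gap is unknown, the states matter again, even when $P$ is known. Take two stages, at least three initial treatments, many intermediate states, small $\Delta$, large $T$, and $\epsilon(P)$ bounded below. Then every algorithm with worst-case regret at most $\Delta T/10$ pays $|\mathcal S_2||\mathcal X|/\Delta$, up to logarithms, on some instance with gap at least $\Delta$. This is tight up to logarithms. With more stages, the price of not knowing the gap can be exponential in $K$.

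## 1 Introduction

Care for a chronic illness is a series of decisions, each informed by the patient's response to earlier ones. A dynamic treatment regime (DTR) [1] models this process. When the best policy is learned by experimenting on patients, regret measures what the experiments cost them.

Consider a two-stage trial with a familiar drug and a new one. The new drug splits patients into many response types, each with its own best follow-up. If it looks worse on average, may we abandon it? It might still win once every type receives the right follow-up, and checking this seems to require experiments on every type. But if it won in this way, changing the follow-up for one rare type would give a policy that is only slightly suboptimal. A learner who knows that no such policy exists might therefore skip the check. We turn both halves of this argument into theorems.

Our starting point is the work of Zhang and Bareinboim [2]. Their algorithm UC-DTR has the regret quoted in the abstract. They also use confounded observations to bound the dynamics, and obtain a guarantee of the same form with the gap taken over fewer policies. It has remained unclear whether the factor $|\mathcal S|$, which is typically exponential in $K$, is needed, and how much the observations can save.

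Later work refined gap-dependent regret for episodic MDPs [3, 4, 5] and for tree MDPs [6]. The finite-time bounds in these papers grow with the number of states in the worst case. Causal bounds have been studied in detail for single-stage bandits [7, 8, 9], and for offline selection of DTRs [10]. In a multi-armed bandit, knowing the gap changes logarithmic regret only by a constant factor [11]. A price for missing prior knowledge of a different parameter, the bias span of an average-reward MDP, is proved in [12].

Our contributions are the following.

1. Given a lower bound on the policy gap, we obtain finite-time logarithmic regret with no dependence on the state domains, not even in an additive term (Thm. 1).
2. We prove a lower bound for every observational distribution. For small gaps and large $T$, it matches our upper bound within universal constants (Thm. 2, Cor. 1).
3. We show that the first result is impossible in general without the bound on the gap. For two stages, under the conditions of Cor. 2, we determine the cost of a loose or missing bound up to logarithms (Thm. 3).

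### 1.1 Preliminaries

We use the model of [2]. Write $\bar x_k=(x_1,\dots,x_k)$, $\mathcal X_{i:j}=\mathcal X_i\times\dots\times\mathcal X_j$ and $\mathcal X=\mathcal X_{1:K}$, and likewise for states. All domains are finite, $|\mathcal X_k|\ge2$, and an empty product has size 1. The constants $c$ and $C$, and those hidden in $O$, $\Omega$ and $\Theta$, are universal.

**Definition 1 (DTR [2]).** A DTR $M$ draws an unobserved variable $U$. For $k=1,\dots,K$ it then generates a state $S_k\leftarrow\tau_k(\bar S_{k-1},\bar X_{k-1},U)$ and a treatment $X_k\leftarrow f_k(\bar S_k,\bar X_{k-1},U)$. The outcome $Y\in[0,1]$ is a function of $(\bar S_K,\bar X_K,U)$. The law $P$ of $(\bar S_K,\bar X_K,Y)$ is the *observational distribution*.

A policy $\pi$ replaces each $f_k$ by a deterministic function of the history $(\bar s_k,\bar x_{k-1})$. It induces a law $P^M_\pi$ and has value $V_\pi=E_\pi[Y]$. Let $V^*=\max_\pi V_\pi$. We call $1-Y$ the *loss*, and put $\ell^*=1-V^*$.

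A learner treats $T$ independent patients, one per episode, and has regret
$$R_T(M)=TV^*-E\sum_{t\le T}Y^t .$$
By drawing its random seed in advance, we may assume that it chooses a policy $\pi_t$ at the start of episode $t$.

**Definition 2 (Policy gap).** The gap $\Delta(M)$ is the least positive value of $V^*-V_\pi$, or 1 if all policies are optimal. The class $\mathcal M(P,\Delta)$ consists of the DTRs with observational distribution $P$ and gap at least $\Delta$.

This is the gap that governs [2, Thm. 2]. A large gap is a real restriction: it forces the treatments to tie at any history that an optimal policy reaches with positive probability below $\Delta$. It imposes no such condition on histories that follow a mistake.

## 2 Optimizing Dynamic Treatment Regimes with a Known Gap

We view a DTR as a tree. A *node* of level $k$ is a pair $u=(\bar s_k,\bar x_k)$. The root $o$ has level 0, and the leaves have level $K$. Appending a state to $u$ gives a history $h=us$, and appending a treatment gives a child $hx$. We write $u'\succ u$ when $u'$ is a strict descendant of $u$.

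A policy *covers* $u$ if it prescribes $\bar x_k$ along the states $\bar s_k$. Let $n_t(u)$ count the episodes up to $t$ whose policy covers $u$, whether or not the patient reaches $u$. This way of counting is also used in [6]. Let $F_t(u)$ be the total loss of the episodes up to $t$ that pass through $u$.

### 2.1 The Freeze-DTR Algorithm

The average $F_t(u)/n_t(u)$ overstates the best achievable loss at $u$, because the learner makes mistakes further down. Alg. 1 gives each node an allowance $a_t(u)$ for such mistakes, and subtracts the total allowance of the descendants of $u$.

The main step is to stop the allowances from growing. A first mistake costs at least $\Delta_0$ in expectation each time it is *covered*, however rarely it is reached. So a node that has been covered often enough cannot be a first mistake, and its allowance can be frozen. Most rare nodes are frozen before they are ever visited, and then cost nothing.

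> **Algorithm 1: Freeze-DTR**
>
> **Input:** $T$ and $\Delta_0\in[0,1]$.
>
> Put $L=6+\log(|\mathcal X|T^3)$ and $\psi(F)=\min\{F,3\sqrt{FL}\}$. Initially $a_0=I_0=0$ and no node is frozen.
>
> For $t=1,\dots,T$:
>
> 1. Execute a policy with $\pi_t(h)\in\arg\min_x I_{t-1}(hx)$ at every history $h$. Update $n_t$ and $F_t$.
> 2. For each node $u$, from level $K$ up to level 1:
>    - Set $\rho_t(u)=\sum_{u'\succ u}a_t(u')$.
>    - If $u$ is frozen, set $a_t(u)=a_{t-1}(u)$. Otherwise set $a_t(u)=\psi(F_t(u))$, and then freeze $u$ permanently if
>    $$\Delta_0\,n_t(u)>\rho_t(u)+5\sqrt{F_t(u)L}+2L. \tag{1}$$
>    - Set the index as follows, omitting the last entry at a leaf:
>    $$I_t(u)=\max\Big\{I_{t-1}(u),\ \frac{F_t(u)-\rho_t(u)-2\sqrt{F_t(u)L}}{\max\{1,n_t(u)\}},\ \sum_s\min_x I_t(usx)\Big\}. \tag{2}$$

Adding a sub-learner's regret to its confidence width is an established device in tree search and in combining bandit algorithms [13, 14]. The closest algorithm is that of Xu, Ma and Du [5], which pools rewards across states whose best action has been identified. Test (1) can retire a node without identifying a best action there, and without visiting it.

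### 2.2 Theoretical Analysis

All proofs are in Appendix I.

**Theorem 1.** *Let $M$ be a DTR with $\Delta(M)\ge\Delta_0$. Freeze-DTR satisfies*
$$R_T(M)\le540\,|\mathcal X|\,L\,\min\Big\{\frac1{\Delta_0},\ \ \frac{\ell^*}{\Delta_0}+|\mathcal S|,\ \ \frac{|\mathcal S_{2:K}|}{\Delta(M)}\Big\}+2, \tag{3}$$
*where the first two entries are omitted if $\Delta_0=0$. It also satisfies $R_T(M)\le11\sqrt{|\mathcal S||\mathcal X|TL}+1$.*

For $T\ge|\mathcal X|$ we have $L=O(\log T)$. The first entry of (3) is then the regret of an ordinary bandit with $|\mathcal X|$ arms, although the learner competes with all history-dependent policies. The second entry will give the exact dependence on observational data.

The third entry needs no knowledge of the gap. It removes a factor $K^2|\mathcal S_1|$ and the term $\Delta^{-3}$ from [2, Thm. 2]. The gap-free bound is known up to logarithms [15], and is included for use in Cor. 2.

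## 3 Limits of Learning from Confounded Observations

From now on the learner may know $P$ exactly, which corresponds to unlimited observational data.

### 3.1 Embedding Hard Instances in an Observational Distribution

Let $\mathrm{Fol}(\pi)$ be the event that all observed treatments agree with $\pi$. Define
$$\epsilon(s_1)=P(s_1)-\max_\pi E_P\big[Y\,\mathbf 1\{S_1=s_1,\ \mathrm{Fol}(\pi)\}\big],$$
$$\epsilon=\epsilon(P)=\sum_{s_1}\epsilon(s_1),\qquad \epsilon_\theta=\sum_{s_1:\,\epsilon(s_1)\ge\theta}\epsilon(s_1).$$

Patients who follow $\pi$ naturally have the same outcome when $\pi$ is imposed. Hence $V_\pi\ge E_P[Y\mathbf 1\{\mathrm{Fol}(\pi)\}]$, which is the sequential form of Manski's bound [16]. Therefore
$$\ell^*\le\epsilon\quad\text{for every DTR with observational distribution }P. \tag{4}$$

Note also that $\epsilon\ge1-E_P[Y]$ and $\epsilon_\theta\ge\epsilon-\theta|\mathcal S_1|$. The number $\epsilon$ is small only when the physicians nearly always succeed and nearly always follow one deterministic policy.

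The next lemma shows that a quarter of this mass can be made to behave arbitrarily, at the cost of one initial treatment. It builds on the freedom to choose unobserved counterfactuals that is used in [2, Thms. 4 and 6].

**Lemma 1.** *Fix $P$ and a set $\mathcal G\subseteq\{s_1:\epsilon(s_1)>0\}$, and put $\alpha(s_1)=\epsilon(s_1)/4$. There are treatments $x^\circ(s_1)\in\mathcal X_1$ with the following property.*

*For each $s_1\in\mathcal G$, let $N_{s_1}$ be any DTR with $S_1\equiv s_1$, with initial treatments $\mathcal X_1\setminus\{x^\circ(s_1)\}$, and with the other domains unchanged. Then some DTR $M$ with observational distribution $P$ satisfies, for every $\pi$:*

*(a) For a measure $Q_\pi$ that does not depend on the $N_{s_1}$,*
$$P^M_\pi=Q_\pi+\sum_{s_1\in\mathcal G:\ \pi(s_1)\ne x^\circ(s_1)}\alpha(s_1)\,P_\pi^{N_{s_1}}.$$

*(b) $V^*(M)-V_\pi(M)$ is a sum of one term for each $s_1\in\mathcal G$. The term equals $\alpha(s_1)\big(V^*(N_{s_1})-V_\pi(N_{s_1})\big)$ if $\pi(s_1)\ne x^\circ(s_1)$. Otherwise it is at least $\alpha(s_1)V^*(N_{s_1})$.*

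### 3.2 The Minimax Regret with a Known Gap

**Theorem 2.** *Let $K\ge2$, $0<\Delta\le1$ and $T\ge(2|\mathcal X|/\Delta)^4$. For every $P$ and every algorithm, some $M\in\mathcal M(P,\Delta)$ has*
$$R_T(M)\ge\frac{\epsilon_{32\Delta}\,|\mathcal X|\log T}{704\,\Delta}.$$

**Corollary 1.** *Assume the conditions of Thm. 2.*

*(a) If $\Delta\le1/32$, the minimax regret over all DTRs with gap at least $\Delta$ is $\Theta(|\mathcal X|\log T/\Delta)$.*

*(b) For every $P$ with $\Delta\le\epsilon/(64|\mathcal S|)$, the minimax regret over $\mathcal M(P,\Delta)$ is $\Theta(\epsilon|\mathcal X|\log T/\Delta)$.*

*Freeze-DTR with $\Delta_0=\Delta$ attains both rates without using $P$.*

In the regime of (b), a small $\epsilon$ reveals that the problem is easy, but using the data gains at most a constant factor in the worst case. Under the weaker condition $\Delta\le\epsilon/(64|\mathcal S_1|)$, Thms. 1 and 2 still limit the gain to a factor $O(1/\epsilon)$.

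### 3.3 The Price of an Unknown Gap

Suppose now that the true gap is at least $\Delta$, but the learner must also work for gaps as small as $\Delta_0$. The case $\Delta_0=0$, where we read $\Delta/\Delta_0=\infty$, means that nothing is known about the gap.

**Theorem 3.** *There is a universal constant $B_0$ such that the following holds. Let $2\le i\le j\le K$ with $|\mathcal X_{1:i-1}|\ge3$, and let $0\le\Delta_0<\Delta\le1$. Let $B$ be an integer with*
$$B_0\le B\le\min\{|\mathcal S_{i:j}|,\ \Delta/\Delta_0\}.$$
*Put $r=\lceil\log_2(10B)\rceil$ and $\theta=520r^4\Delta$, and let $T\ge|\mathcal X|B/\Delta^2$.*

*For every $P$, an algorithm whose regret is at most $\Delta T/10$ throughout $\mathcal M(P,\Delta_0)$ has, on some $M\in\mathcal M(P,\Delta)$,*
$$R_T(M)\ge10^{-7}\,\epsilon_\theta\,\frac{|\mathcal X_{1:i-1}|\,|\mathcal X_{j:K}|\,B}{r^7\,\Delta}.$$

The hypothesis on the algorithm is mild. Any method with sublinear worst-case regret, including those of [2], satisfies it once $T$ is large.

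**Corollary 2.** *Let $K\ge2$ and $|\mathcal X_1|\ge3$, and suppose that $K=2$ or $|\mathcal S_2|\ge\Delta/\Delta_0$. Put $B=\min\{|\mathcal S_2|,\lfloor\Delta/\Delta_0\rfloor\}$, and let $r$ be as above. Assume*
$$B\ge B_0,\qquad 0<\Delta\le\frac{\epsilon}{1040\,r^4|\mathcal S_1|},\qquad T\ge\frac{14400\,|\mathcal S||\mathcal X|L}{\Delta^2}.$$
*Among algorithms with regret at most $\Delta T/10$ on $\mathcal M(P,\Delta_0)$, the least worst-case regret on $\mathcal M(P,\Delta)$ lies between*
$$\frac{c\,\epsilon}{\log^7B}\cdot\frac{|\mathcal X|B}{\Delta}\qquad\text{and}\qquad C\log T\cdot\frac{|\mathcal X|B}{\Delta}.$$

For $\epsilon$ bounded below, the rate is thus $|\mathcal X|\min\{1/\Delta_0,\ |\mathcal S_2|/\Delta\}$ up to logarithms. With many states, the learner pays for the smallest gap it guards against, even when the true gap is far larger. With no knowledge of the gap, two stages and no baseline covariate, the factor $|\mathcal S||\mathcal X|/\Delta$ of [2] is necessary up to logarithms.

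## 4 Examples

**Many stages.** Take no baseline covariate, three treatments at each stage, and $b$ states at each stage after the first. Let $P$ be any distribution with $E_P[Y]\le0.9$, so that $\epsilon\ge0.1$. Let $K$ be large, let $\Delta=c/(K\log b)^4$ with $c$ small, and let $T$ be of order $(|\mathcal S||\mathcal X|/\Delta)^3$.

A learner who is told $\Delta$ has regret $O(3^K K\log b/\Delta)$ by Thm. 1. Now apply Thm. 3 with $i=2$, $j=K$ and $\Delta_0=0$. A learner with worst-case regret at most $\Delta T/10$ must incur
$$\Omega\Big(\frac{b^{K-1}}{(K\log b)^7\,\Delta}\Big)$$
on the same class, even when given $P$. For every fixed $b\ge4$, the ratio is exponential in $K$.

**Cancer treatment.** The simulated trial in [2, Appendix II] has no baseline covariate, and its parameters give $P(X_1=1)\approx0.447$. No policy is followed with probability above $0.56$, so $\epsilon\ge0.44$. By Thms. 1 and 2, the minimax regret given these observations remains $\Theta(\log T/\Delta)$ for $\Delta\le1/80$ and large $T$. The almost immediate convergence reported in [2] is a property of that particular instance. It cannot hold for all DTRs that produce the same data.

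## 5 Conclusion

The number of states in gap-dependent regret bounds for DTRs is a price for not knowing the gap. Knowing the gap removes it, while confounded observations, under the conditions of Thm. 3, do not. When the gap is known and small, the observations affect the minimax rate only through $\epsilon(P)$.

Our lower bounds are worst-case statements, and observations can still help on individual instances. We have not optimized the constants or logarithms in Thm. 3. Two cases remain unsettled here. For $K\ge3$ and $\Delta_0=0$, our bounds can differ by a factor $|\mathcal X_{2:K-1}|$ beyond logarithms. For small $\epsilon$ and $\Delta>\epsilon/(64|\mathcal S|)$, we do not determine the dependence on $P$.

## Appendix I. Proofs

Besides the inequalities of Hoeffding, Pinsker and Ville, we use two standard results.

- **Freedman's inequality [17].** Let $Z_t$ be a martingale with $Z_0=0$ and increments at most 1. With probability at least $1-e^{-L}$, there is no $t$ at which $Z_t\ge\sqrt{2vL}+L$ and the predictable variance is at most $v$.
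- **The Bretagnolle–Huber inequality [18, Thm. 14.2].** For every event $G$, $\mathbb P(G)+\mathbb Q(G^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.

### Proof of Theorem 1

**Notation.** Let $q(u)$ be the probability that an episode passes through $u$ when its policy covers $u$. It is the same for all covering policies, and
$$\sum_{u\text{ of level }k}q(u)=|\mathcal X_{1:k}|\le2^{k-K}|\mathcal X|. \tag{5}$$

Let $W(u)$ be the minimum of $E_\pi[(1-Y)\mathbf 1\{\text{the episode passes through }u\}]$ over policies covering $u$. Put $W(h)=\min_xW(hx)$. Then $W(u)\le q(u)$ and $W(o)=\ell^*$, and $W(u)=\sum_sW(us)$ unless $u$ is a leaf.

For $u=hx$, write $h_u=h$ and $d(u)=W(u)-W(h)$. The root is *good*. A child $u$ of a good node is *good* if $d(u)=0$, and is an *exit* otherwise. Exits are the first mistakes of Section 2.1, and their subtrees are disjoint.

Every exit $u$ has $d(u)\ge\Delta(M)$. Indeed, the policy that covers $u$ and minimizes $W$ at every other history has loss $\ell^*+d(u)$.

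For a good node $v$, define
$$Z_t(v)=\sum_{\text{good leaves }z\succeq v}\big(F_t(z)-n_t(z)W(z)\big),\qquad D_t(v)=\sum_{\text{exits }u\succ v}\big(F_t(u)-n_t(u)W(h_u)\big).$$
If $\pi$ covers $v$, backward induction on the level gives
$$W(v)=\sum_{\substack{\text{good leaves }z\succeq v\\ \text{covered by }\pi}}W(z)\ +\sum_{\substack{\text{exits }u\succ v\\ \text{covered by }\pi}}W(h_u). \tag{6}$$
An episode through $v$ either ends at a good leaf or passes through exactly one exit. Summing (6) over episodes therefore gives
$$F_t(v)-n_t(v)W(v)=Z_t(v)+D_t(v). \tag{7}$$
The process $Z_t(v)$ is a martingale. Taking $v=o$ shows that $R_T=E[D_T(o)]$.

**Lemma 2.** *With probability at least $1-1/T$, the following hold for all $t\le T$, all good nodes $v\ne o$ and all exits $u$:*
$$Z_t(v)\le\sqrt{2n_t(v)W(v)L}+L, \tag{8}$$
$$F_t(u)\ge n_t(u)W(u)-\sqrt{2n_t(u)W(u)L}. \tag{9}$$

*Proof.* Each increment of $Z_t(v)$ is a $[0,1]$-valued variable minus its conditional mean. By (6), that mean is at most $W(v)$ when $v$ is covered, and it is zero otherwise. So the predictable variance is at most $n_t(v)W(v)$. Applying Freedman's inequality for each value of $n_t(v)$ shows that (8) fails with probability at most $Te^{-L}$.

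For $\eta>0$, the process $\exp\big(-\eta F_t(u)+(1-e^{-\eta})n_t(u)W(u)\big)$ is a supermartingale. Fix $n$ with $nW(u)>0$ and take $\eta=\sqrt{2L/(nW(u))}$. Since $1-e^{-\eta}\ge\eta-\eta^2/2$, a violation of (9) with $n_t(u)=n$ makes this process exceed $e^L$. By Ville's inequality, (9) also fails with probability at most $Te^{-L}$.

We need a better bound at nodes with $q\le1/T$. There (9) cannot fail, because its right side is nonpositive. A failure of (8) needs at least $l=\lceil L\rceil\ge6$ visits, which has probability at most $(Tq)^l/l!\le Tqe^{-L}$.

In all cases, the failure probability at a node is at most $T^2qe^{-L}$. By (5), the sum over all nodes is at most $2|\mathcal X|T^2e^{-L}\le1/T$. ∎

Call the event of Lem. 2 $\mathcal E$. Let $J_t(u)=I_{t'-1}(u)$, where $t'\le t$ is the last episode covering $u$, and let $J_t(u)=0$ if there is none. All of $n,F,a,\rho,I,J$ are nondecreasing in $t$. For every $u\ne o$,
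$$F_t(u)\le n_t(u)J_t(u)+\rho_t(u)+\psi(F_t(u)). \tag{10}$$
This is trivial if $\psi(F_t)=F_t$. Otherwise $F_t>9L$, and (2) at time $t'-1$ gives
$$F_t\le F_{t'-1}+1\le n_tJ_t+\rho_t+2\sqrt{F_tL}+1\le n_tJ_t+\rho_t+3\sqrt{F_tL}.$$

Put $\rho_t(o)=\sum_{u\ne o}a_t(u)$.

**Lemma 3.** *On $\mathcal E$, for all $t\le T$: no exit is frozen, $D_t(v)\le\rho_t(v)$ for every good $v$, and $I_t(v)\le W(v)$ for every good $v\ne o$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial.

Let $u$ be an exit. Some sibling $h_ux$ is good, and $u$ is covered only when its index is minimal at $h_u$. The induction hypothesis thus gives $J_t(u)\le W(h_u)$. By (10),
$$F_t(u)-n_t(u)W(h_u)\le\rho_t(u)+\psi(F_t(u)). \tag{11}$$
Inequality (9) implies $\sqrt{n_tW(u)}\le\sqrt{F_t}+\sqrt{2L}$. Substituting this back into (9) gives $n_tW(u)\le F_t+\sqrt{2F_tL}+2L$. Together with (11), this yields
$$\Delta_0n_t(u)\le d(u)n_t(u)\le\rho_t(u)+5\sqrt{F_t(u)L}+2L.$$
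So $u$ is not frozen, and the right side of (11) equals $\rho_t(u)+a_t(u)$. Summing (11) over the exits below $v$ gives $D_t(v)\le\rho_t(v)$.

Now let $v\ne o$ be good, and put $y=\max\{0,F_t(v)-\rho_t(v)\}$. By (7) and (8), $\sqrt y\le\sqrt{n_tW(v)}+\sqrt L$. Hence
$$n_tW(v)\ge y-2\sqrt{yL}\ge F_t-\rho_t-2\sqrt{F_tL}.$$
So the second entry of (2) is at most $W(v)$. The first entry is at most $W(v)$ by the induction hypothesis. For the third, each history $vs$ has a good child, so backward induction on the level bounds it by $\sum_sW(vs)=W(v)$. ∎

Since $D_T(o)\le T$, Lems. 2 and 3 give
$$R_T\le E[\rho_T(o)\mathbf 1_{\mathcal E}]+1. \tag{12}$$
The next lemma sums the allowances without losing a constant factor at each stage.

**Lemma 4.** *Let $a,f,\omega$ be nonnegative functions on the non-root nodes, and put $\rho(u)=\sum_{u'\succ u}a(u')$. Suppose that at every node*
$$a\le\psi(f),\qquad f\le\omega\,\big(\rho+5\sqrt{fL}+3L\big).$$
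*Suppose also that $\omega$ sums to at most $\kappa|\mathcal X_{1:k}|$ over each level $k$. Then $\sum_ua(u)\le540\,\kappa|\mathcal X|L$.*

*Proof.* Consider which of $\rho$, $5\sqrt{fL}$ and $3L$ is largest. The three cases give, respectively,
$$a\le3\sqrt{fL}\le\sqrt{27\omega L\rho},\qquad a\le3\sqrt{fL}\le45\omega L,\qquad a\le f\le9\omega L.$$
So $a\le\sqrt{45\omega L\rho}+45\omega L$ at every node.

Let $\Sigma_k$ be the sum of $a$ over levels $k,\dots,K$, and put $\lambda_k=45\kappa L\,2^{k-K}|\mathcal X|$. The sum of $\rho$ over level $k$ is $\Sigma_{k+1}$. By Cauchy–Schwarz,
$$\Sigma_k\le\Sigma_{k+1}+\sqrt{\lambda_k\Sigma_{k+1}}+\lambda_k\le\big(\sqrt{\Sigma_{k+1}}+\sqrt{\lambda_k}\big)^2 .$$
Therefore $\Sigma_1\le\big(\sum_k\sqrt{\lambda_k}\big)^2\le45\kappa L|\mathcal X|\,(1-2^{-1/2})^{-2}\le540\kappa|\mathcal X|L$. ∎

**The first entry of (3).** Let $\sigma=\sigma(u)$ be the episode in which $u$ is frozen, or $T$ if it never is. Then $a_T(u)=\psi(F_\sigma(u))$. Test (1) did not hold at time $\sigma-1$, so
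$$\Delta_0n_\sigma(u)\le\rho_T(u)+5\sqrt{F_\sigma(u)L}+3L. \tag{13}$$
Optional stopping gives $E[F_\sigma(u)]\le q(u)E[n_\sigma(u)]$. Take expectations in (13), and apply Jensen's inequality to $\psi$ and to the square root. Lem. 4 then applies with
$$a=E[a_T],\qquad f=E[F_\sigma],\qquad\omega=q/\Delta_0 .$$
By (5) we may take $\kappa=1/\Delta_0$, and (12) gives the bound.

**The second entry of (3).** We argue pathwise on $\mathcal E$. By (10) at time $\sigma$ and by (13), the pointwise conditions of Lem. 4 hold with
$$a=a_T,\qquad f=F_\sigma,\qquad\omega=J_T/\Delta_0+1.$$

Suppose that a non-leaf node $v\ne o$ was last covered in episode $t'$. Each child $vsx$ was covered no later than $t'$, and had minimal index whenever it was covered. By monotonicity, $J_T(vsx)\le\min_{x'}I_{t'-1}(vsx')$. The third entry of (2) now gives $\sum_sJ_T(vsx)\le J_T(v)$ for each $x$. This also holds if $v$ was never covered.

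At level 1, Lem. 3 gives $J_T(s_1x)\le W(s_1)$. Hence $J_T$ sums to at most $|\mathcal X_{1:k}|\ell^*$ over level $k$. That level has at most $|\mathcal S||\mathcal X_{1:k}|$ nodes. So we may take $\kappa=\ell^*/\Delta_0+|\mathcal S|$, and (12) gives the bound.

**The third entry of (3) and the gap-free bound.** Let $\Lambda(u)$ be the number of leaves in the subtree of $u$. At each level $l$, this subtree has at most $2^{l-K}\Lambda(u)$ nodes, and their values of $F_T$ sum to $F_T(u)$. By Cauchy–Schwarz,
$$\sum_{u'\succeq u,\ u'\ne o}a_T(u')\le\sum_{l\le K}3\sqrt{2^{l-K}\Lambda(u)F_T(u)L}\le11\sqrt{\Lambda(u)F_T(u)L}. \tag{14}$$
Taking $u=o$ and using (12) proves the gap-free bound.

The remaining sums range over exits. We have $W(u)E[n_T(u)]\le E[F_T(u)]\le q(u)E[n_T(u)]$. The first inequality gives
$$R_T=E[D_T(o)]\ge\Delta(M)\sum_uE[n_T(u)].$$
The leaves below an exit $u$ of level $k$ have total $q$-weight $q(u)|\mathcal X_{k+1:K}|$. Since the subtrees of exits are disjoint, (5) gives $\sum_u\Lambda(u)q(u)\le|\mathcal S_{2:K}||\mathcal X|$.

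By (11), (14), Jensen's inequality and Cauchy–Schwarz,
$$R_T\le1+11\sum_u\sqrt{\Lambda(u)q(u)L\,E[n_T(u)]}\le1+11\sqrt{|\mathcal S_{2:K}||\mathcal X|L\,R_T/\Delta(M)}.$$
Solving for $R_T$ gives $R_T\le121|\mathcal S_{2:K}||\mathcal X|L/\Delta(M)+2$. This completes the proof of Thm. 1. ∎

### Proofs of Lemma 1, Theorem 2 and Corollary 1

*Proof of Lemma 1.* Let $U$ contain a *record* $(\bar S^{\rm r},\bar X^{\rm r},Y^{\rm r})\sim P$ and a bit $\tilde Y$ that is Bernoulli$(Y^{\rm r})$ given the record. Let it also contain independent coins and the exogenous variables of the $N_{s_1}$. Set $S_1\leftarrow S_1^{\rm r}$, and let the behavior policy be $X_k\leftarrow X_k^{\rm r}$.

Fix $s_1\in\mathcal G$ and write $\alpha=\alpha(s_1)$. Put $\beta_0=\Pr(S_1=s_1,\tilde Y=0)$, so that $\beta_0\le\epsilon(s_1)\le P(s_1)$. Let $y=0$ if $\beta_0\ge\epsilon(s_1)/2$, and $y=1$ otherwise. In both cases $\Pr(S_1=s_1,\tilde Y=y)\ge2\alpha$.

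Let $x^\circ$ be a most likely value of $X_1^{\rm r}$ on this event. For each $x\ne x^\circ$, the event $\{S_1=s_1,\ \tilde Y=y,\ X_1^{\rm r}\ne x\}$ has probability at least $\alpha$. Use a coin to select a sub-event $H_x$ of probability exactly $\alpha$.

The later states and the outcome are generated as follows.

- If $S_1\in\mathcal G$, $X_1=x\ne x^\circ$ and $H_x$ occurs, then $N_{S_1}$ generates the rest of the episode.
- Otherwise the states are the recorded ones. If all treatments equal the recorded ones, then $Y\leftarrow Y^{\rm r}$. If some treatment differs, then $Y\leftarrow0$ when $S_1\in\mathcal G$ and $X_1=x^\circ$, and $Y\leftarrow\tilde Y$ in all other cases.

Under the behavior policy the first rule never applies, and the record is reproduced. So the observational distribution is $P$. Part (a) is immediate from the construction.

For (b), we compute the expected loss contributed by each baseline state. Under the second rule, the treatments equal the recorded ones exactly when the record follows $\pi$. This event depends only on the record, and it is disjoint from $H_{\pi(s_1)}$. On it we may therefore replace $Y^{\rm r}$ by $\tilde Y$ without changing the expected loss. There are three cases.

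- If $s_1\notin\mathcal G$, the contribution does not depend on $\pi$.
- If $s_1\in\mathcal G$ and $\pi(s_1)\ne x^\circ$, it is $\beta+\alpha(1-V_\pi(N_{s_1}))$, where $\beta=\beta_0-\alpha\mathbf 1\{y=0\}$.
- If $s_1\in\mathcal G$ and $\pi(s_1)=x^\circ$, it is $P(s_1)-E_P[Y\mathbf 1\{S_1=s_1,\mathrm{Fol}(\pi)\}]\ge\epsilon(s_1)\ge\beta+\alpha$.

A policy can be optimized separately for each $s_1$, so (b) follows. ∎

By (b), if all $V^*(N_{s_1})\ge1/2$ and $\mathcal G$ is nonempty, then
$$\Delta(M)\ge\min_{s_1\in\mathcal G}\ \alpha(s_1)\min\{\Delta(N_{s_1}),\,1/2\}. \tag{15}$$
If $\mathcal G$ is empty, all policies tie and $\Delta(M)=1$.

*Proof of Theorem 2.* Apply Lem. 1 with $\mathcal G=\{s_1:\epsilon(s_1)\ge32\Delta\}$. For $s_1\in\mathcal G$, put $g=\Delta/\alpha(s_1)\le1/8$.

Let $N_{s_1}$ have constant states and Bernoulli outcomes. As in [5], it is then a bandit whose arms are the treatment sequences, of which there are at least $|\mathcal X|/2\ge2$. Give one arm mean $1/2+g$. Give the others, at least $|\mathcal X|/4$ in number, mean $1/2$. Call the resulting DTR $M_0$.

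Fix $s_1\in\mathcal G$ and one of its arms of mean $1/2$. Obtain $M_1$ by raising that mean to $1/2+2g$. By (15), both DTRs lie in $\mathcal M(P,\Delta)$.

We may assume that the algorithm has regret at most $\sqrt T$ throughout this class. Otherwise we are done, because $\sqrt T\ge(2|\mathcal X|/\Delta)(\log T)/4$.

Let $n$ count the episodes whose policy selects the chosen arm in $N_{s_1}$. By Lem. 1(a), convexity of KL and the chain rule, the divergence between the two transcripts satisfies
$$\mathrm{KL}\le-\tfrac12\log(1-16g^2)\,\alpha(s_1)E_0[n]\le11\Delta^2E_0[n]/\alpha(s_1).$$
Selecting the arm costs $\Delta$ in $M_0$, and failing to select it costs at least $\Delta$ in $M_1$. The Bretagnolle–Huber inequality for the event $\{n>T/2\}$ gives
$$2\sqrt T\ge R_T(M_0)+R_T(M_1)\ge\tfrac14\Delta Te^{-\mathrm{KL}}.$$
Hence $e^{\mathrm{KL}}\ge\Delta\sqrt T/8\ge T^{1/4}$, and so $E_0[n]\ge\alpha(s_1)\log T/(44\Delta^2)$.

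By Lem. 1(b), the costs $\Delta E_0[n]$ add over arms and baseline states. This gives $R_T(M_0)\ge\epsilon_{32\Delta}|\mathcal X|\log T/(704\Delta)$. ∎

*Proof of Corollary 1.* Here $L=O(\log T)$. For (a), use the first entry of (3), and apply Thm. 2 to a distribution concentrated on one trajectory with $Y=0$. For that distribution $\epsilon_{32\Delta}=1$.

For (b), we have $\epsilon_{32\Delta}\ge\epsilon/2$, so Thm. 2 gives the lower bound. The upper bound follows from the second entry of (3), from (4), and from $|\mathcal S|\le\epsilon/\Delta$. ∎

### Proofs of Theorem 3 and Corollary 2

We first build two random bandits that have different expected optimal values but are very hard to tell apart. The method is moment matching [19]. The underlying distributions on bits are supported on square Hamming weights, as in Špalek's dual polynomial for OR [20]. Their use as locally indistinguishable distributions follows [21].

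**Lemma 5.** *Let $A,r\ge2$ and $m\ge1$ be integers, and let $g>0$ satisfy $m\le1/(1000r^6g^2)$. There are priors $\nu_0,\nu_1$ on $A$-armed Bernoulli bandits, with all means in $\frac12+g\{0,1,\dots,2r^2\}$, such that:*

*(a) the expected largest means $\mu_0,\mu_1$ satisfy $\mu_1-\mu_0\ge g/\sqrt r$;*

*(b) for every adaptive procedure making at most $Am$ pulls, the transcripts under $\nu_0$ and $\nu_1$ are within $2^{-r}$ in total variation.*

*Proof.* Let $\zeta\sim\mathrm{Bin}(2r,\frac12)-r$, and let $b\in\{0,1\}^{r^2}$ be uniform among the vectors of weight $|b|=\zeta^2$. The two priors come from conditioning on the parity of $\zeta$. Each parity has probability $1/2$.

Given $\zeta$, the probability that $l<r$ specified bits all equal 1 is $\binom{\zeta^2}{l}/\binom{r^2}{l}$. This is a polynomial in $\zeta$ of degree below $2r$. For any such polynomial $p$, the $2r$-th finite difference vanishes, so $E[(-1)^\zeta p(\zeta)]=0$. By inclusion–exclusion, any $r-1$ bits have the same joint law under both parities.

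In particular, $E|b|$ is the same under both parities. On the other hand,
$$\Pr(b=0\mid\text{odd})=0,\qquad\Pr(b=0\mid\text{even})=2\binom{2r}{r}4^{-r}\ge r^{-1/2}.$$

We distinguish two cases.

- If $A\ge r^2$, place the bits on distinct, uniformly random arms. An arm carrying a 1 has mean $\frac12+g$, and every other arm has mean $\frac12$. The largest mean is $\frac12+g\mathbf 1\{b\ne0\}$. Let $\nu_1$ correspond to odd parity.
- If $A<r^2$, give one fixed arm mean $\frac12+2g|b|$ and the others mean $\frac12+g$. The largest mean is $\frac12+2g|b|+g\mathbf 1\{b=0\}$. Let $\nu_1$ correspond to even parity.

This proves (a).

In the second case, a pull of the special arm can be simulated by pulling a uniformly random one of $r^2$ arms with means $\frac12+2gr^2b_l$. So it suffices to prove (b) for the first construction, with $A'\ge r^2$ arms, bias $g'\le2gr^2$, and at most $A'm$ pulls.

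Generate the rewards of each arm in blocks of $m$, opening a new block only when it is needed. At most $2A'$ blocks are opened. By Pinsker's inequality, the two possible laws of a block have total variation distance
$$\gamma\le g'\sqrt{2m}\le0.09/r.$$

For each opened block, toss a coin with heads probability $\gamma$. On tails, draw the block from the normalized common part of the two laws, which requires no information about the arm. On heads, *inspect* the arm: learn which bit it carries, if any, and draw the block from the corresponding residual law. This generates rewards with the correct distribution.

Draw $2A'$ coins in advance, and let $H$ be the number of heads. Also draw in advance a uniformly random ordering of $A'$ labels, of which $r^2$ are bit positions and the rest are blank. Give the $l$-th distinct inspected arm the $l$-th label. By deferred decisions, this realizes the uniformly random placement.

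The transcript now depends on $b$ only through the bit positions among the first $\min\{H,A'\}$ labels. This set of positions is independent of $b$. When it has fewer than $r$ elements, the conditional law of the transcript is the same under both parities. It has at least $r$ elements with probability at most
$$E\binom Hr\Big(\frac{r^2}{A'}\Big)^r=\binom{2A'}r\Big(\frac{\gamma r^2}{A'}\Big)^r\le(2e\gamma r)^r\le2^{-r}.\qquad∎$$

*Proof of Theorem 3.* Choose $B_0$ so that $B\ge100r^5$ whenever $B\ge B_0$. Apply Lem. 1 with $\mathcal G=\{s_1:\epsilon(s_1)\ge\theta\}$. For $s_1\in\mathcal G$, put
$$\alpha=\alpha(s_1),\qquad\delta=\frac\Delta\alpha\le\frac1{130r^4},\qquad g=4\sqrt r\,\delta,\qquad m=\Big\lfloor\frac1{16000\,r^7\delta^2}\Big\rfloor\ge r .$$
Lem. 5 with $A=|\mathcal X_{j:K}|$ gives priors with $\mu_1\ge\mu_0+4\delta$.

**The instances.** In $N_{s_1}$, call $\bar x_{i-1}$ the *prefix*. At least $\max\{2,|\mathcal X_{1:i-1}|/2\}$ prefixes are available. Declare one of them *safe*. The others, at least $|\mathcal X_{1:i-1}|/4$ in number, are *risky*.

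All states outside stages $i,\dots,j$ are constant. The sequence $(S_i,\dots,S_j)$ is uniform on $B$ fixed values, called *cells*, whatever the treatments.

The safe prefix gives a Bernoulli$(\mu_0+2\delta)$ outcome. Each risky prefix has a *table*, which assigns an $A$-armed bandit to every cell. The outcome is a pull of arm $(x_j,\dots,x_K)$ in the bandit of the realized cell. The treatments $x_i,\dots,x_{j-1}$ have no effect. The arm is chosen after the cell is seen, so the optimal value of a table is the average over cells of the largest mean.

Define two kinds of random table.

- A *low* table is drawn from $\nu_0^{\otimes B}$, conditioned on having value at most $\mu_0+\delta$.
- A *high* table is drawn from $\nu_1^{\otimes B}$, conditioned on having value at least $\mu_1-\delta$.

The means lie in an interval of length $8r^{5/2}\delta$. By Hoeffding's inequality, each conditioning removes probability at most $\exp(-B/(32r^5))\le1/20$.

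Under the prior $\mathbb P_0$, all risky prefixes of all $s_1\in\mathcal G$ receive independent low tables. By (15), every resulting DTR lies in $\mathcal M(P,\Delta)$. Selecting a risky prefix at a baseline state costs at least $\Delta$.

Now fix $s_1\in\mathcal G$ and a risky prefix $p$. Let $\mathbb P_1$ be the prior in which this one table is high instead. In $N_{s_1}$, a prefix other than $p$ then loses at least $\delta$, and a wrong arm in one cell loses at least $g/B$. By (15), the DTR has gap at least $\Delta/B\ge\Delta_0$. Failing to select $p$ at $s_1$ costs at least $\Delta$.

**The learner must try $p$ under $\mathbb P_1$.** Let $n$ count the episodes whose policy selects $p$ at $s_1$. Put
$$n^*=\Big\lfloor\frac{ABm}{6\alpha}\Big\rfloor,\qquad G=\{n>n^*\}.$$
Since $T\ge|\mathcal X|B/\Delta^2$, we have $n^*\le T/2$. The hypothesis on the algorithm gives $\mathbb P_1(G^c)\,\Delta T/2\le\Delta T/10$. Thus $\mathbb P_1(G)\ge4/5$.

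**It must also try $p$ under $\mathbb P_0$.** Stop the interaction when a policy selecting $p$ at $s_1$ is announced for the $(n^*+1)$-th time. The stopped interaction determines $G$. In it, the number of pulls in any one cell of the table of $p$ is stochastically dominated by $\mathrm{Bin}(n^*,\alpha/B)$, whose mean is at most $Am/6$. This number exceeds $Am$ with probability at most $(e/6)^{Am}\le2^{-r}$.

Remove the conditioning from the table of $p$ under both priors. This changes the two probabilities of $G$ by at most $1/10$ in total. Then switch its cells from $\nu_0$ to $\nu_1$, one at a time.

By Lem. 1(a), the learner and the rest of the environment together form an adaptive procedure that accesses the switched cell only by pulling its arms. By Lem. 5(b), the switch changes the probability that $G$ occurs with at most $Am$ such pulls by at most $2^{-r}$. The remaining part of $G$ has probability at most $2^{-r}$ both before and after the switch. Therefore
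$$|\mathbb P_0(G)-\mathbb P_1(G)|\le\frac1{10}+2B\,2^{-r}\le\frac3{10}.$$

It follows that $\mathbb P_0(G)\ge1/2$, and so
$$\mathbb E_0[n]\ge\frac{n^*+1}2\ge\frac{ABm}{12\alpha}\ge\frac{AB\,\alpha}{384000\,r^7\Delta^2}.$$

By Lem. 1(b), the costs $\Delta\mathbb E_0[n]$ add over risky prefixes and baseline states. The average regret under $\mathbb P_0$ is thus at least
$$\frac{|\mathcal X_{1:i-1}|}{4}\cdot\frac{\epsilon_\theta}{4}\cdot\frac{AB}{384000\,r^7\Delta}\ \ge\ 10^{-7}\,\epsilon_\theta\,\frac{|\mathcal X_{1:i-1}|\,|\mathcal X_{j:K}|\,B}{r^7\Delta}.$$
Some DTR in the support of $\mathbb P_0$ has at least this regret. ∎

**Remark (two initial treatments).** The condition $|\mathcal X_{1:i-1}|\ge3$ is used only because Lem. 1 excludes $x^\circ$. It can be dropped if $\epsilon(s_1)$ is replaced throughout Thm. 3 by
$$\min_xE_P\big[(1-Y)\mathbf 1\{S_1=s_1,\ X_1\ne x\}\big].$$
With this choice and $y=0$, the event $H_x$ in the proof of Lem. 1 exists for every $x$, so no treatment is excluded.

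*Proof of Corollary 2.* The assumption on $\Delta$ gives $\epsilon_\theta\ge\epsilon/2$. The lower bound is then Thm. 3 with $i=j=2$.

For the upper bound, run Freeze-DTR with parameter $\Delta_0$. By Thm. 1, its regret on $\mathcal M(P,\Delta_0)$ is at most $12\sqrt{|\mathcal S||\mathcal X|TL}\le\Delta T/10$, so it meets the constraint. In both cases of the corollary, $\min\{1/\Delta_0,\ |\mathcal S_{2:K}|/\Delta\}\le2B/\Delta$. The claim now follows from (3). ∎
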